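# Hamilton-Jacobi Equations for Zero-Sum Games with a State Constraint for Each Player

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Tomlin gave Hamilton-Jacobi (HJ) equations for two classes of zero-sum games, with a maximum or a minimum cost over time, in which only the minimizing player has a state constraint. This paper treats both classes when each player has a state constraint. The upper and lower values are recovered exactly, at every initial time and state, from unique continuous viscosity solutions. The assumptions are Lipschitz data, a convexity condition, and that the player who plays first is constrained only in states that the opponent cannot influence. Neither controllability nor Isaacs' condition is needed. The condition on the first player cannot be dropped. In a class of analytic control-affine maximum-cost games with one constraint, the usual level-set formula for the upper value holds for all constraints on a subsystem if and only if at most one player acts on that subsystem.

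## I. Introduction

In a state-constrained zero-sum game, player A minimizes a cost and must keep the state in a closed set, and player B opposes A. Often B has a state constraint too: another car must stay on the road, or total rainfall is bounded. Ignoring this constraint overestimates what B can do.

Without constraints, the upper and lower values solve Hamilton-Jacobi (HJ) equations [3]. With constraints, the values can be discontinuous or infinite, and earlier work falls into two groups.

The first group assumes that there are inward-pointing velocities at the boundary of the constraint. Under such controllability conditions, [7], [8] treat separated dynamics with a constraint for each player, and [9] characterizes upper and lower values as viscosity solutions. These conditions fail for a position bound on a double integrator, and for a budget that can only be spent.

The second group avoids controllability but constrains only one player. The epigraph of the value is represented as the zero sublevel set of an auxiliary function [4], [5]. Lee and Tomlin [1], [2] apply this method to a maximum and a minimum cost over time, and state it for both orders of play. The zero level is delicate, however. Hirsch *et al.* [6] prove that it is read correctly when the closed condition belongs to the player who plays second and that player's velocity sets are convex. They give counterexamples when either hypothesis is dropped; see also [10].

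When both players are constrained, one closed constraint necessarily belongs to the player who plays first. This paper gives exact formulas for that situation without controllability.

### A. Contribution

1. Theorems 1 and 2 extend Lemma 1 and Theorems 1 and 3 of [1] to games with a constraint for each player. The HJ equations need only Lipschitz data. Exact recovery of the values also needs Assumption 2, which consists of convexity and the requirement that the opponent cannot influence the first player's constrained states. All other dynamics, the costs, and the second player's constraint may be coupled.
2. In the one-constraint setting of [1], Corollary 1 proves the level-set formula for the upper value under Assumption 2. This case is not covered by [6].
3. Theorem 3 shows that this formula is false in the generality stated in [1]. Corollary 2 gives a necessary and sufficient condition for it in a class of analytic control-affine maximum-cost games.
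4. Under Assumption 2, the first player can approach the value with finitely many observations while satisfying its constraint exactly (Corollary 3).

Several tools are borrowed. The auxiliary variable $z$ comes from [4]. Double-obstacle equations for reachability are in [11], and [12], [13] build one value function from another. Tracking a guide by extremal shift is due to Krasovskii and Subbotin [14]. The compactness argument for strategies follows [15], [6]. To my knowledge, the two formulas of Theorem 1 and the characterization in Corollary 2 are new.

### B. Organization

Section II defines the games. Section III gives the recovery formulas and the HJ equations, and Section IV examines the condition on the first player. Section V concerns strategies, Section VI gives examples, and Section VII concludes. The longer proofs are in the Appendix.

## II. Two Classes of Games with Two State Constraints

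Consider
$$\dot{\mathrm x}(s)=f(s,\mathrm x(s),\alpha(s),\beta(s)),\quad s\in[t,T],\qquad \mathrm x(t)=x\in\mathbb R^n. \tag{1}$$
Players A and B use measurable signals $\alpha:[t,T]\to A$ and $\beta:[t,T]\to B$. A map between signals is *non-anticipative* if, for each $s$, inputs that agree a.e. on $[t,s]$ have outputs that agree a.e. on $[t,s]$ [16]. Let $\Gamma(t)$ and $\Delta(t)$ be the non-anticipative strategies of A and B. For a payoff $P$, put
$$\operatorname{val}^+P=\sup_{\delta\in\Delta(t)}\inf_\alpha P(\alpha,\delta[\alpha]),\qquad \operatorname{val}^-P=\inf_{\gamma\in\Gamma(t)}\sup_\beta P(\gamma[\beta],\beta).$$
The *second player* is the one who uses a strategy. Thus A is the *first player* in $\operatorname{val}^+$, and B is the first player in $\operatorname{val}^-$.

The constraints of A and B are $c(s,\mathrm x(s))\le0$ and $d(s,\mathrm x(s))\le0$. The cost at time $\tau\in[t,T]$ is
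$$\mathcal C(\tau)=\int_t^\tau L(s,\mathrm x(s),\alpha(s),\beta(s))\,ds+g(\tau,\mathrm x(\tau)).$$

**Problem 1.** Find $\vartheta_1^\pm(t,x)=\operatorname{val}^\pm\Phi_1$, where
$$\Phi_1=\begin{cases}-\infty,& d>0\text{ somewhere on }[t,T],\\ \max_{\tau}\mathcal C(\tau),& d\le0\text{ and }c\le0\text{ on }[t,T],\\ +\infty,&\text{otherwise.}\end{cases}$$

**Problem 2.** Find $\vartheta_2^\pm(t,x)=\operatorname{val}^\pm\Phi_2$, where
$$\Phi_2=\begin{cases}-\infty,& d>0\text{ somewhere on }[t,T],\\ \min\{\mathcal C(\tau): c\le0\text{ on }[t,\tau]\},&\text{otherwise.}\end{cases}$$

The minimum or infimum of the empty set is $+\infty$. Player B must respect $d\le0$ on the whole horizon, whatever A does. The choice $d\equiv0$ gives the two problems of [1].

**Assumption 1 (Lipschitz data).** The sets $A$ and $B$ are nonempty compact subsets of Euclidean spaces. The functions $f$ and $L$ are continuous, and Lipschitz in $(t,x)$ uniformly in $(a,b)$. The functions $g,c,d$ are Lipschitz on $[0,T]\times\mathbb R^n$.

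Call a subvector $x_A$ of $x$ a *subsystem* if the corresponding components of $f$ have the form $f_A(t,x_A,a,b)$. Choose subsystems $x_A,x_B$ such that $c=c(t,x_A)$ and $d=d(t,x_B)$. They may overlap, be empty, or be all of $x$. For fixed $(t,x)$, $\xi\in\mathbb R^n$ and $\zeta\ge0$, write
$$\ell(a,b)=\xi\cdot f(t,x,a,b)+\zeta L(t,x,a,b).$$

**Assumption 2 (One version for each order of play).** The following holds for all $(t,x,\xi,\zeta)$ with $\zeta\ge0$.

$(2^-)$ The function $f_B$ does not depend on $a$, and these sets are convex:
$$\{(f_B(b),r): b\in B,\ r\le\min_a\ell(a,b)\},\qquad \{(f_A(a,b),r): a\in A,\ r\ge\ell(a,b)\}\ \text{ for each }b.$$

$(2^+)$ The function $f_A$ does not depend on $b$, and these sets are convex:
$$\{(f_A(a),r): a\in A,\ r\ge\max_b\ell(a,b)\},\qquad \{(f_B(a,b),r): b\in B,\ r\le\ell(a,b)\}\ \text{ for each }a.$$

All four sets are convex if $A$ and $B$ are convex, $f$ is affine in each control separately, and $L$ is convex in $a$ and concave in $b$. An unconstrained player has an empty subsystem. That player's sets are then half-lines, so they impose no condition.

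## III. Hamilton-Jacobi Equations for Problems 1 and 2

### A. Recovery of the constrained values

As in [1], augment the state to $y=(x,z)$ with dynamics $F=(f,-L)$. Put $\hat g(t,y)=g(t,x)-z$, so that $\hat g(\tau,\mathrm y(\tau))=\mathcal C(\tau)-z$ along a trajectory from $(t,x,z)$. For a continuous path $\mathrm y=(\mathrm x,\mathrm z)$ on $[t,T]$, let
$$J_1(\mathrm y)=\max_{\tau}\max\{c(\tau,\mathrm x(\tau)),\hat g(\tau,\mathrm y(\tau))\},\qquad J_2(\mathrm y)=\min_\tau\max\Big\{\max_{s\le\tau}c(s,\mathrm x(s)),\hat g(\tau,\mathrm y(\tau))\Big\}.$$
The auxiliary functions of [1] are $V_i^\pm(t,x,z)=\operatorname{val}^\pm J_i$. To include B's constraint, introduce a parameter $w\in\mathbb R$, which has no dynamics:
$$P_i^w(\mathrm y)=\min\Big\{w-\max_{s\in[t,T]}d(s,\mathrm x(s)),\ J_i(\mathrm y)\Big\},\qquad U_i^\pm(t,x,z,w)=\operatorname{val}^\pm P_i^w. \tag{2}$$

**Theorem 1 (Exact recovery).** Suppose Assumption 1 holds, and let $i\in\{1,2\}$ and $(t,x)\in[0,T]\times\mathbb R^n$. Under $(2^-)$,
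$$\vartheta_i^-(t,x)=\inf\{z:\ U_i^-(t,x,z,w)<w\ \text{ for every }w>0\}. \tag{3}$$
Under $(2^+)$,
$$\vartheta_i^+(t,x)=\inf\{z:\ U_i^+(t,x,z,w)\le0\ \text{ for some }w>0\}. \tag{4}$$

**Proof.** See Appendix C.

The proof uses one lemma for each player. Both lemmas allow a small error in the cost but none in the player's constrained subsystem.

Put $\pi(x,z)=(x,\min\{z,0\})$. Write $\mathrm y\preceq_\rho\mathrm y'$ if $|\pi(\mathrm y(s)-\mathrm y'(s))|\le\rho$ for all $s$. This implies $|\mathrm x-\mathrm x'|\le\rho$ and $\mathrm z\ge\mathrm z'-\rho$.

Let $h=(T-t)/N$ and $t_k=t+kh$. An *$h$-sampled strategy* chooses a measurable control on $[t_k,t_{k+1})$ from the observations $\mathrm y(t_0),\dots,\mathrm y(t_k)$. Against any non-anticipative strategy of the opponent, it determines a play interval by interval.

**Lemma 1 (First player).** Suppose Assumption 1 holds. Fix $(t,x,z)$, and let $\Psi$ be a functional on continuous paths that is Lipschitz in the uniform norm. Under $(2^-)$, for each $h$, player B has an $h$-sampled strategy with the following property. For every resulting trajectory $\mathrm y$, there is a continuous path $\tilde{\mathrm y}$ with
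$$\Psi(\tilde{\mathrm y})\ge\operatorname{val}^-\Psi,\qquad \tilde{\mathrm x}_B=\mathrm x_B,\qquad \tilde{\mathrm y}\preceq_{C\sqrt h}\mathrm y.$$
Under $(2^+)$, player A has such a strategy with
$$\Psi(\tilde{\mathrm y})\le\operatorname{val}^+\Psi,\qquad \tilde{\mathrm x}_A=\mathrm x_A,\qquad \mathrm y\preceq_{C\sqrt h}\tilde{\mathrm y}.$$
The constant $C$ depends only on $f,L,T$ and $|x|$.

**Proof.** See Appendix A.

**Lemma 2 (Second player).** Suppose Assumption 1 holds, and fix $(t,x,z)$ and $\rho>0$. Under $(2^-)$, for any sequence $\gamma_j\in\Gamma(t)$ there is $\gamma\in\Gamma(t)$ with the following property. For each $\beta$, the trajectories of $(\gamma_j[\beta],\beta)$ have a uniform subsequential limit $\tilde{\mathrm y}$ such that the trajectory $\mathrm y$ of $(\gamma[\beta],\beta)$ satisfies
$$\mathrm x_A=\tilde{\mathrm x}_A,\qquad \mathrm y\preceq_\rho\tilde{\mathrm y}.$$
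Under $(2^+)$, the same holds for sequences in $\Delta(t)$, with $\mathrm x_B=\tilde{\mathrm x}_B$ and $\tilde{\mathrm y}\preceq_\rho\mathrm y$.

**Proof.** See Appendix B.

### B. HJ equations

The Hamiltonians are those of [1]:
$$\bar H^+(t,x,p,q)=\max_a\min_b\,[-p\cdot f+qL],\qquad \bar H^-(t,x,p,q)=\min_b\max_a\,[-p\cdot f+qL].$$
The sign convention is also the same. For a viscosity solution $W$ and a smooth test function $\varphi$, the left side of the equation is $\ge0$ at local maxima of $W-\varphi$ and $\le0$ at local minima. Define B's constraint margin by
$$M^\pm(t,x)=\operatorname{val}^\pm\Big[-\max_{s\in[t,T]}d(s,\mathrm x(s))\Big].$$

**Theorem 2 (HJ equations for Problems 1 and 2).** Suppose Assumption 1 holds. Then $M^\pm$ is the unique continuous viscosity solution of
$$\min\{-d-M,\ M_t-\bar H^\pm(t,x,D_xM,0)\}=0,\qquad M(T,x)=-d(T,x). \tag{5}$$
Fix $w$, and write $\mathcal H^\pm U=U_t-\bar H^\pm(t,x,D_xU,D_zU)$. Then $U_1^\pm$ and $U_2^\pm$ are, respectively, the unique continuous viscosity solutions of
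$$\min\Big\{w+M^\pm-U,\ \max\{c-U,\ g-z-U,\ \mathcal H^\pm U\}\Big\}=0, \tag{6}$$
$$\min\Big\{w+M^\pm-U,\ \max\big\{c-U,\ \min\{g-z-U,\ \mathcal H^\pm U\}\big\}\Big\}=0 \tag{7}$$
in $(0,T)\times\mathbb R^n\times\mathbb R$, with $U=\min\{w-d,\max\{c,g-z\}\}$ at $t=T$.

**Proof.** See Appendix D.

### C. The case of an unconstrained player B

Let $d\equiv0$ and let $x_B$ be empty. Then $M^\pm=0$ and $U_i^\pm=\min\{w,V_i^\pm\}$. Where $w>V_i^\pm$, equations (6) and (7) reduce to those of Theorems 1 and 3 of [1]. The sets in (3) and (4) become $\{z:V_i^\pm\le0\}$, which gives the following.

**Corollary 1 (One constraint).** Let $d\equiv0$. Under Assumptions 1 and $(2^\pm)$,
$$\vartheta_i^\pm(t,x)=\min\{z: V_i^\pm(t,x,z)\le0\}. \tag{8}$$
For the upper value it suffices that $f_A$ does not depend on $b$, $A$ is convex, $f$ is affine in $a$, and $L$ is convex in $a$.

For the lower value, formulas of type (8) are known when A's full velocity sets are convex [4]–[6].

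## IV. Sharpness of the Condition on the First Player

**Theorem 3 (Failure of the level-set formula).** Suppose Assumption 1 holds, $d\equiv0$, and $x_A$ is a subsystem. Fix $t_0<T$, a state $x^0$ and a vector $\nu$, and put
$$I(a)=\Big[\min_b\nu\cdot f_A(t_0,x_A^0,a,b),\ \max_b\nu\cdot f_A(t_0,x_A^0,a,b)\Big].$$
Suppose that none of these intervals is a single point and none is contained in all the others. Then there is a Lipschitz constraint $c(t,x_A)$ such that, for every $g$,
$$\vartheta_1^+(t_0,x^0)=+\infty,\qquad V_1^+(t_0,x^0,z)\le0\ \text{ for all large }z.$$
With the same $c$ and a suitable $g$, (8) also fails for $\vartheta_2^+(t_0,x^0)$.

**Proof.** See Appendix E.

The system $\dot x=a+b$ with $A=B=[-1,1]$ and $L=g=0$ satisfies these hypotheses and Assumption 1 of [1]. Lemma 1 of [1] therefore needs an additional hypothesis. The HJ equation for $V_1^\pm$ in [1] is not affected.

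**Corollary 2 (Characterization for control-affine games).** Suppose Assumption 1 holds and $d\equiv0$. Let $A$ and $B$ have nonempty interior, with $A$ convex. Let $f$ be affine in $a$ and $L$ convex in $a$. Let $x_A$ be a subsystem with
$$f_A=f_0(t,x_A)+G_1(t,x_A)a+G_2(t,x_A)b,$$
where $G_1,G_2$ are real analytic. Then (8) holds for $\vartheta_1^+$, at all $(t,x)$ and for all Lipschitz $c(t,x_A)$, if and only if $G_1\equiv0$ or $G_2\equiv0$.

**Proof.** If $G_2\equiv0$, apply Corollary 1.

If $G_1\equiv0$, then $\mathrm x_A$ depends only on $\beta$. If some $\beta$ violates the constraint, B can always play it, and both sides of (8) are $+\infty$. Otherwise $\Phi_1-z\le J_1\le\max\{0,\Phi_1-z\}$ for every play, which gives (8).

If neither matrix vanishes identically, analyticity gives a point with $t_0<T$ where both are nonzero. Choose $\nu$ with $\nu^\top G_1\ne0$ and $\nu^\top G_2\ne0$ there. The intervals $I(a)$ are translates of one nondegenerate interval and are not all equal, so Theorem 3 applies. ∎

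## V. Strategy for the First Player

In the definition of the values, the first player chooses a signal knowing the opponent's strategy. Under Assumption 2, this knowledge is unnecessary.

**Corollary 3 (Sampled strategies).** Suppose Assumption 1 holds and $t<T$.

1. Under $(2^+)$, if $z>\vartheta_i^+(t,x)$ and $h$ is small, A has an $h$-sampled strategy that guarantees $\Phi_i\le z$.
2. Under $(2^-)$, if $z<\vartheta_i^-(t,x)$ and $h$ is small, B has an $h$-sampled strategy that guarantees $\Phi_i\ge z$.
3. Under $(2^+)$, let $d\equiv0$ and $\vartheta_i^+(t,x)<\infty$. For every $h$, A has an $h$-sampled strategy that guarantees $\Phi_i\le\vartheta_i^+(t,x)+C\sqrt h$, where $C$ does not depend on $c$.

**Proof.** For 1, apply step (iii) of Appendix C to some $z'<z$ in the set in (4). For 2, $z$ is outside the set in (3), so step (i) applies. For 3, take $z=\vartheta_i^+(t,x)$, so that $V_i^+\le0$ by (8). Then use Lemma 1 with $\Psi=J_i$, followed by (13). ∎

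**Remark 1 (The order $\sqrt h$ is optimal).** Take the planar game of Kohn and Serfaty [17], with $f=ba$, $|a|=1$ and $b=\pm1$. Let $g=|x|$ and $L=c=d=0$. By holding $a\perp\mathrm x(t_k)$, A keeps $|\mathrm x|^2\le Th$ from $(t,x)=(0,0)$. Hence $\vartheta_1^+(0,0)=0$.

For any control of A on a sampling interval, one of its components has $\int|\alpha_j|\ge h/2$. So B can produce a displacement $v$ with $|v|\ge h/2$ and $v\cdot\mathrm x(t_k)\ge0$. Every $h$-sampled strategy therefore has worst-case cost at least $\sqrt{Th}/2$.

## VI. Examples

### A. A rainfall budget

In the two-pond system of [1], with a Lipschitz outflow law, A controls the outflow and $\beta\in[0,10]$ is the rainfall. Bound the total rainfall by adding $\dot{\mathrm x}_3=\beta$ and $d=x_3-R$. No velocity points strictly inward at $x_3=R$. The system is control-affine with $L=0$, so $(2^-)$ holds with $x_A=(x_1,x_2)$ and $x_B=x_3$. Thus (3), (5) and (6) give the lower value at every initial condition.

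### B. One HJ solution with two values

Let $T=2$, $\dot{\mathrm x}_A=\alpha$, $\dot{\mathrm x}_B=\beta$, $A=B=[-1,1]$ and $L=0$. Put
$$k(s,u)=\max\{|u|-|s-1|,\ s-1-|u|\},\qquad c=k(s,x_A),\qquad d=k(s,x_B),$$
and $g=\min\{(s-1)^+,|x_A-x_B|\}$. Both versions of Assumption 2 hold. Also $\bar H^+=\bar H^-$, so $U_1^+=U_1^-$ by Theorem 2.

Start from $t<1$ with $|x_A|,|x_B|<1-t$. Each constraint forces its player to reach $0$ at time $1$ and then move left or right at full speed. The cost is $0$ if the directions agree and $1$ otherwise.

As second player, A copies $\beta$ after time $1$, so $\vartheta_1^-=0$. As second player, B goes left if $\alpha=1$ a.e. on some interval $(1,1+\epsilon)$, and right otherwise. This strategy is non-anticipative, so $\vartheta_1^+=1$.

On an open set of initial conditions, (3) and (4) thus extract different numbers from the same function, so the two orders of play need different formulas. That Isaacs' condition need not give a value under state constraints was observed in [9].

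## VII. Conclusion and Future Work

Under Assumptions 1 and 2, both classes of games with a constraint for each player are solved exactly by HJ equations, without controllability. Theorem 3 shows that the restriction on the first player's constraint cannot simply be removed. It does not decide whether a particular constraint influenced by both players is read correctly. That question remains open here, as do error bounds for evaluating (3) and (4) on a grid.

## Appendix

Choose $K$ with $|F|\le K(1+|x|)$. Let $\mathcal Y$ be the set of absolutely continuous paths from $(t,y)$ with $|\dot{\mathrm y}|\le K(1+|\mathrm x|)$ a.e. These paths have a common Lipschitz constant, and $\mathcal Y$ is compact in the uniform norm. The constant $C$ may change from line to line. Appendices A and B use three facts.

*Tracking.* Let $\mathrm y,\mathrm y'\in\mathcal Y$ and $e_k=\pi(\mathrm y(t_k)-\mathrm y'(t_k))$. Suppose that, for every $k$,
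$$e_k\cdot(\dot{\mathrm y}-\dot{\mathrm y}')\le C|e_k|(|e_k|+h)\quad\text{a.e. on }[t_k,t_{k+1}]. \tag{9}$$
Since $|\pi(u+v)|^2\le|\pi u|^2+2\pi u\cdot v+|v|^2$, we get $|e_{k+1}|^2\le(1+Ch)|e_k|^2+Ch^2$. As $e_0=0$, it follows that $\mathrm y\preceq_{C\sqrt h}\mathrm y'$.

*Closure.* Suppose $v_j\to v$ weakly in $L^2$, the sets $S(s)$ are closed and convex, and $\operatorname{dist}(v_j(s),S(s))\to0$ a.e. By Mazur's lemma and convexity of the distance, $v(s)\in S(s)$ a.e. Note that uniform convergence in $\mathcal Y$ implies weak convergence of the derivatives.

*Selection.* Let $\theta(s,a)$ be measurable in $s$ and continuous in $a$ on a compact set. If $\{a:\theta(s,a)\le0\}$ is nonempty for a.e. $s$, its lexicographically least element is measurable in $s$. This is Filippov's selection lemma.

It suffices to prove Lemmas 1 and 2 under $(2^-)$. Exchanging the players and replacing $(L,z,\Psi)$ by $(-L,-z,-\Psi)$ turns $(2^+)$ into $(2^-)$ and reverses $\preceq_\rho$. Both lemmas are trivial for $t=T$.

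### A. Proof of Lemma 1

Let $m=\operatorname{val}^-\Psi$. For a continuous path $\omega$ on $[t,s]$, let $v(s,\omega)$ be the lower value of the game from $(s,\omega(s))$ with payoff $\Psi(\omega\oplus\cdot)$, where $\oplus$ denotes concatenation. By Gronwall's inequality, $v(s,\cdot)$ is Lipschitz. Also $v(T,\cdot)=\Psi$.

We construct B's control and a guide $\tilde{\mathrm y}\in\mathcal Y$ so that
$$v(t_k,\tilde{\mathrm y})\ge m,\qquad \tilde{\mathrm x}_B=\mathrm x_B\ \text{ on }[t,t_k]. \tag{10}$$
This holds for $k=0$. Assume it holds for $k$, and put
$$e=\pi(\tilde{\mathrm y}(t_k)-\mathrm y(t_k)),\qquad \mu(s,x,b)=\min_a e\cdot F(s,x,a,b).$$
Here $e=(\xi,-\zeta)$ with $\zeta\ge0$, so $e\cdot F$ is one of the functions $\ell$ in Assumption 2. The function $\mu$ is $C|e|$-Lipschitz in $(s,x)$.

(i) *Extending the guide.* Let $\hat a(b)$ be a Borel minimizer in $\mu(t_k,\tilde{\mathrm x}(t_k),b)$. In the game defining $v(t_k,\tilde{\mathrm y})$, player A can use $\hat a(\beta(s))$ until $t_{k+1}$, and then a nearly optimal strategy for the history reached. This is non-anticipative. By (10), there are therefore signals $\beta_j$ such that the trajectories $\mathrm y_j$ of $(\hat a(\beta_j),\beta_j)$ from $(t_k,\tilde{\mathrm y}(t_k))$ satisfy
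$$v(t_{k+1},\tilde{\mathrm y}\oplus\mathrm y_j)\ge m-1/j.$$
Extend $\tilde{\mathrm y}$ to $[t_k,t_{k+1}]$ by a uniform subsequential limit of $\mathrm y_j$. Then $v(t_{k+1},\tilde{\mathrm y})\ge m$.

(ii) *Choosing B's control.* The sets
$$S(s,x)=\{(f_B(s,x_B,b),r): b\in B,\ r\le\mu(s,x,b)\}$$
are closed, convex by $(2^-)$, and Lipschitz in $x$ for the Hausdorff distance. The choice of $\hat a$ gives $e\cdot\dot{\mathrm y}_j\le\mu(s,\mathrm x_j,\beta_j)+C|e|h$, so
$$(\dot{\mathrm x}_{j,B},\ e\cdot\dot{\mathrm y}_j-C|e|h)\in S(s,\mathrm x_j(s))\quad\text{a.e.}$$
Closure and selection give a measurable $\beta$ on $[t_k,t_{k+1}]$ with
$$\dot{\tilde{\mathrm x}}_B=f_B(s,\tilde{\mathrm x}_B,\beta),\qquad e\cdot\dot{\tilde{\mathrm y}}\le\mu(s,\tilde{\mathrm x},\beta)+C|e|h. \tag{11}$$
Player B uses this $\beta$. It and the extended guide depend only on $\mathrm y(t_0),\dots,\mathrm y(t_k)$.

(iii) *Comparing with the real trajectory.* Since $f_B$ does not depend on $a$, uniqueness for the first equation in (11) gives $\mathrm x_B=\tilde{\mathrm x}_B$, whatever A does. This proves (10) for $k+1$.

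For every $\alpha$ we have $e\cdot\dot{\mathrm y}\ge\mu(s,\mathrm x,\beta)$. Also $|\tilde{\mathrm x}-\mathrm x|\le|e|+Ch$ on the interval. Hence (11) gives
$$e\cdot(\dot{\tilde{\mathrm y}}-\dot{\mathrm y})\le C|e|(|e|+h).$$
Tracking yields $\tilde{\mathrm y}\preceq_{C\sqrt h}\mathrm y$, and (10) at $k=N$ yields $\Psi(\tilde{\mathrm y})\ge m$. The constants in the tracking estimate do not involve $\Psi$. ∎

### B. Proof of Lemma 2

(i) *A non-anticipative limit.* Fix one free ultrafilter on $\mathbb N$. For each $\beta$, let $\tilde{\mathrm y}=\tilde{\mathrm y}^\beta$ be the limit in $\mathcal Y$, along this ultrafilter, of the trajectories of $(\gamma_j[\beta],\beta)$. It is a subsequential limit because $\mathcal Y$ is a compact metric space. If $\beta=\beta'$ a.e. on $[t,s]$, then $\tilde{\mathrm y}^\beta=\tilde{\mathrm y}^{\beta'}$ on $[t,s]$, since the corresponding statement holds for every $j$.

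(ii) *The strategy.* Suppose $\gamma[\beta]$ and its trajectory $\mathrm y$ are defined up to $t_k$. Put $e=\pi(\mathrm y(t_k)-\tilde{\mathrm y}(t_k))$. Apply closure to the second set in $(2^-)$, evaluated at $(s,\tilde{\mathrm x}(s))$ with $b=\beta(s)$ and $\ell=e\cdot F$. For a.e. $s\in[t_k,t_{k+1}]$, it gives some $a\in A$ with
$$f_A(s,\tilde{\mathrm x}_A(s),a,\beta(s))=\dot{\tilde{\mathrm x}}_A(s),\qquad e\cdot F(s,\tilde{\mathrm x}(s),a,\beta(s))\le e\cdot\dot{\tilde{\mathrm y}}(s). \tag{12}$$
Let $\gamma[\beta](s)$ be the lexicographically least such $a$. This signal is measurable. By (i) and induction on $k$, $\gamma$ is non-anticipative.

(iii) *Comparison.* The equality in (12) and uniqueness give $\mathrm x_A=\tilde{\mathrm x}_A$. The inequality and the Lipschitz bound on $F$ give (9) for the pair $(\mathrm y,\tilde{\mathrm y})$. Choose $h$ with $C\sqrt h\le\rho$. ∎

### C. Proof of Theorem 1

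Let $\Lambda=1+\operatorname{Lip}g+\operatorname{Lip}c+\operatorname{Lip}d$. If $\mathrm y\preceq_\rho\mathrm y'$, the values of $c$ and of $d$ along the two paths differ by at most $\Lambda\rho$. Moreover $\hat g(\cdot,\mathrm y)\le\hat g(\cdot,\mathrm y')+\Lambda\rho$, and hence $J_i(\mathrm y)\le J_i(\mathrm y')+\Lambda\rho$.

For a play with $d\le0$ throughout, $J_i\le0$ is equivalent to $\Phi_i\le z$. For any trajectory $\mathrm y$, since $c$ depends only on $x_A$,
$$\mathrm y\preceq_\rho\tilde{\mathrm y},\quad \mathrm x_A=\tilde{\mathrm x}_A,\quad J_i(\tilde{\mathrm y})\le0\quad\Longrightarrow\quad\Phi_i\le z+(1+\operatorname{Lip}g)\rho. \tag{13}$$

Let $Z^-$ and $Z^+$ be the sets in (3) and (4). We show that $z\in Z^\pm$ implies $\vartheta_i^\pm\le z$, and that $z\notin Z^\pm$ implies $\vartheta_i^\pm\ge z$. This proves both formulas, including the cases of infinite values.

(i) *Let $z\notin Z^-$.* Then $U_i^-\ge w$ for some $w>0$. Apply Lemma 1 to $P_i^w$, with $\rho=C\sqrt h<w/\Lambda$. Each guide has $P_i^w(\tilde{\mathrm y})\ge w$. Thus $d\le0$ along $\tilde{\mathrm x}_B=\mathrm x_B$, and $J_i(\mathrm y)\ge w-\Lambda\rho>0$. B's sampled strategy therefore guarantees $\Phi_i>z$. Playing it against each $\gamma$ gives $\vartheta_i^-\ge z$.

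(ii) *Let $z\in Z^-$.* Choose $\gamma_j$ with $P_i^{1/j}<1/j$ against every $\beta$, and take $\gamma$ from Lemma 2. Whether $d\le0$ holds depends only on $\beta$. If it fails, $\Phi_i=-\infty$.

If it holds, the first entry of the minimum in $P_i^{1/j}$ is at least $1/j$. So $J_i<1/j$ for the play $(\gamma_j[\beta],\beta)$, and $J_i(\tilde{\mathrm y})\le0$ in the limit. By (13), $\vartheta_i^-\le z+\Lambda\rho$. Let $\rho\to0$.

(iii) *Let $z\in Z^+$.* Then $U_i^+\le0$ for some $w>0$. Apply Lemma 1 to $P_i^w$, with $\rho=C\sqrt h<w/\Lambda$. If the real trajectory violates $d\le0$, then $\Phi_i=-\infty$.

Otherwise $w-\max_s d(s,\tilde{\mathrm x}(s))\ge w-\Lambda\rho>0$, so $P_i^w(\tilde{\mathrm y})\le0$ forces $J_i(\tilde{\mathrm y})\le0$. By (13), A's sampled strategy guarantees $\Phi_i\le z+\Lambda\rho$. Play it against each $\delta$ and let $h\to0$. This gives $\vartheta_i^+\le z$.

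(iv) *Let $z\notin Z^+$.* Choose $\delta_j$ with $P_i^{1/j}>0$ against every $\alpha$, and take $\delta$ from Lemma 2. Fix $\alpha$, and let $\mathrm y_j$ be the trajectory of $(\alpha,\delta_j[\alpha])$. Then $d<1/j$ along $\mathrm y_j$, and $J_i(\mathrm y_j)>0$. In the limit, $d\le0$ along $\tilde{\mathrm x}_B=\mathrm x_B$.

Since $f_A$ does not depend on $b$, the path $\mathrm x_A$ is the same for $\mathrm y$ and for all $\mathrm y_j$. So are the values of $c$.

- For $i=1$, either $\Phi_1=+\infty$ or $c\le0$ throughout. In the latter case $\max_\tau\hat g(\tau,\mathrm y_j(\tau))>0$ for all $j$, so $\max_\tau\hat g(\tau,\tilde{\mathrm y}(\tau))\ge0$.
- For $i=2$, take any $\tau$ with $c\le0$ on $[t,\tau]$. Then $\hat g(\tau,\mathrm y_j(\tau))>0$ for all $j$, so $\hat g(\tau,\tilde{\mathrm y}(\tau))\ge0$.

In both cases $\tilde{\mathrm y}\preceq_\rho\mathrm y$ gives $\Phi_i\ge z-\Lambda\rho$. Letting $\rho\to0$ gives $\vartheta_i^+\ge z$. ∎

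### D. Proof of Theorem 2

The argument follows the standard pattern of [3], [11]. Fix the sign and $w$. Let $W$ be $M$, $U_1$ or $U_2$, and let $P_t$ be its payoff on $[t,T]$. The terminal conditions follow from the definitions.

(i) *Dynamic programming.* We have
$$\operatorname{val}P_{t+h}=\operatorname{val}W(t+h,\mathrm y(t+h)), \tag{14}$$
where both games start at $(t,y)$. One inequality follows by continuing a strategy nearly optimally from time $t+h$. The other follows by fixing the first player's signal on $[t,t+h]$, which turns a strategy on $[t,T]$ into one on $[t+h,T]$.

By Gronwall's inequality, $W$ is Lipschitz in $y$. Also $|P_t-P_{t+h}|\le Ch$ along trajectories, locally uniformly in the initial state. With (14), this shows that $W$ is continuous.

For smooth $\varphi$,
$$\operatorname{val}\varphi(t+h,\mathrm y(t+h))=\varphi(t,y)+h\,\mathcal H\varphi(t,y)+o(h). \tag{15}$$
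Indeed, the increment of $\varphi$ is $h\varphi_t+\int_t^{t+h}D_y\varphi(t,y)\cdot F(t,x,\alpha,\beta)\,ds+o(h)$, uniformly in the controls. The integral has value $-h\bar H$, achieved by a constant control of the first player and a Borel best reply of the second.

(ii) *Differential inequalities.* Along each trajectory,
$$\min\Big\{\min_{[t,t+h]}\overline\kappa,\ P_{t+h}\Big\}\le P_t\le\max\Big\{\max_{[t,t+h]}\underline\kappa,\ P_{t+h}\Big\},$$
with $\underline\kappa,\overline\kappa$ as in the following table. The last two columns are used in (iii).

| $W$ | $\underline\kappa$ | $\overline\kappa$ | $\underline\psi$ | $\overline\psi$ |
|---|---|---|---|---|
| $M$ | $-\infty$ | $-d$ | $-\infty$ | $-d$ |
| $U_1$ | $\max\{c,\hat g\}$ | $w-d$ | $\min\{w+M,\max\{c,\hat g\}\}$ | $w+M$ |
| $U_2$ | $c$ | $\min\{w-d,\hat g\}$ | $\min\{w+M,c\}$ | $\min\{w+M,\max\{c,\hat g\}\}$ |

At a point where $W>\underline\kappa$, the upper bound and (14) give $W(t,y)\le\operatorname{val}W(t+h,\mathrm y(t+h))$ for small $h$. By (15), $\mathcal H\varphi\ge0$ if $W-\varphi$ has a local maximum there. In the same way, $\mathcal H\varphi\le0$ at local minima where $W<\overline\kappa$.

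(iii) *Obstacles.* By distributivity of minimum and maximum, each of (5)–(7) reads
$$\min\{\overline\psi-W,\ \max\{\underline\psi-W,\ \mathcal HW\}\}=0. \tag{16}$$
With $c$ and $\hat g$ evaluated at the initial point, $J_1\ge\max\{c,\hat g\}$ and $c\le J_2\le\max\{c,\hat g\}$. Taking a minimum with a constant commutes with $\operatorname{val}$. Together with $M\le-d$, this gives $\underline\psi\le W\le\overline\psi$.

These bounds show that $W>\underline\psi$ implies $W>\underline\kappa$, and that $W<\overline\psi$ implies $W<\overline\kappa$. By (ii), $W$ solves (16).

(iv) *Uniqueness.* Let $W_1,W_2$ be continuous solutions with the same terminal values. Both lie between the obstacles, because the points admitting a test function from either side are dense. On $O=\{W_1>W_2\}$ we thus have $W_1>\underline\psi$ and $W_2<\overline\psi$. Hence $\mathcal HW_1\ge0\ge\mathcal HW_2$ there, in the viscosity sense. By positive homogeneity of $\bar H$, the same holds for $u_j=\arctan W_j$.

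Suppose $O\ne\emptyset$, and put $\chi=\epsilon\big(1/t+e^{-2Kt}\sqrt{1+|y|^2}\big)$. For small $\epsilon$, the function $u_1-u_2-\chi$ has a positive maximum, attained only in $O\cap\{0<t<T\}$. As $\sigma\to0$, maximizers of
$$u_1(t,y)-u_2(t',y')-\chi(t,y)-\big(|t-t'|^2+|y-y'|^2\big)/\sigma$$
approach such a point along a subsequence, and the last term tends to zero. Subtracting the two viscosity inequalities and passing to the limit gives $\chi_t+K(1+|x|)|D_y\chi|\ge0$. But this expression is at most $-\epsilon/t^2$. So $W_1\le W_2$, and equality follows by symmetry. ∎

### E. Proof of Theorem 3

(i) *The constraint.* Write $I(a)=[\phi_-(a),\phi_+(a)]$, and put
$$u=\min_a\phi_+(a),\qquad l=\max_a\phi_-(a),\qquad \lambda=\min_a\big(\phi_+(a)-\phi_-(a)\big)>0.$$
Then $u-l\le\lambda$. Equality would make a shortest interval equal to $[l,u]$, which lies in all the others. So $u-l<\lambda$. With $m=(u+l)/2$ and $r=(u-l)^+/2$, we have $u\le m+r$, $l\ge m-r$ and $r<\lambda/2$.

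Let $\eta(s,x_A)=\nu\cdot(x_A-x_A^0)-m(s-t_0)$. There is $K_1$ such that, along every trajectory from $(t_0,x^0)$,
$$|\dot\eta|\le K_1,\qquad \big|\dot\eta-\nu\cdot f_A(t_0,x_A^0,\alpha,\beta)+m\big|\le K_1(s-t_0).$$
Define $R(s)=r(s-t_0)+K_1(s-t_0)^2/2$ and $c=|\eta|-R$.

(ii) *Player A can make the violation arbitrarily small.* On $[t_k,t_{k+1})$, let A hold a minimizer of $\phi_+$ if $\eta\ge0$ at $t_k$, and a maximizer of $\phi_-$ otherwise. Whenever $c>K_1h$, we have $|\eta|>K_1h$, so $\eta$ has the same sign as at the last sampling time. Then $\frac{d}{ds}|\eta|\le\dot R$ a.e. at such times. Since $c=0$ initially, $c\le K_1h$ throughout.

Letting $h\to0$ gives $V_1^+(t_0,x^0,z)\le0$ whenever $z$ bounds $\mathcal C$ over all plays.

(iii) *Player B can force a violation.* The following strategy adapts a device from [6, Sec. IV-B]. Put
$$q(s)=\int_{t_0}^s\Big[\tfrac12(\phi_++\phi_-)(\alpha(s'))-m\Big]ds'.$$
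If $q\ge0$ along some sequence $s\downarrow t_0$, B always uses a Borel maximizer of $b\mapsto\nu\cdot f_A(t_0,x_A^0,\alpha(s),b)$. Otherwise B uses a Borel minimizer. The case is determined by $\alpha$ on any interval $[t_0,t_0+\epsilon]$, so the strategy is non-anticipative.

In the first case, for $s$ in that sequence and close to $t_0$,
$$\eta\ge\tfrac\lambda2(s-t_0)-\tfrac{K_1}2(s-t_0)^2>R(s).$$
In the second case, the same inequality holds for $-\eta$. Thus $c>0$ at times arbitrarily close to $t_0$. Hence $\vartheta_1^+(t_0,x^0)=+\infty$ and $\vartheta_2^+(t_0,x^0)=g(t_0,x^0)$.

(iv) *Problem 2.* Let $K_2$ bound $L$ along all trajectories from $(t_0,x^0)$, and take $g(s,x)=-(K_2+1)(s-t_0)$. Every play has $\mathcal C(T)\le-(T-t_0)$. By (ii), $V_2^+(t_0,x^0,-(T-t_0))\le0$, whereas $\vartheta_2^+(t_0,x^0)=0$. ∎
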